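\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{A Kesten Theorem and a Universal Approximation Theorem\\ for the Extremes of Autoregressive Gaussian VAEs}
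\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk assessment requires generators that reproduce the size of extreme events, their dependence across sites and their clustering in time. A variational autoencoder (VAE) with Gaussian prior, Gaussian decoder and ReLU networks has light tails, so it is usually ruled out for this task. We study the same model conditioned on its own last outputs. If its decoder standard deviations grow linearly with these outputs and the recursion is stable, we prove that the stationary output is a regularly varying time series with a Pareto-type tail. This holds in any dimension and for any number of lags. Conversely, in dimension at least two, these models approximate every stationary, $\beta$-mixing, regularly varying series that has a Pareto-type tail and satisfies an anticlustering condition. One lag and one latent variable suffice, the tail index is matched exactly, and a single finite network is accurate at all levels and over all horizons. Finally, a one-lag model that reproduces the one-step law of the extremes has the right tail index if and only if extremes have precursors. The approximation theorem is an existence result: it bounds neither the size of the network nor the cost of training.
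\end{abstract}

\section{Introduction}
A flood involves several gauging stations over several days. To assess such a risk by simulation, a generative model must produce whole episodes, at the right frequency, including episodes larger than any on record. Extreme value theory (EVT) describes these episodes through the tail process of a regularly varying time series \citep{BS09}.

\citet{LNF} studied the problem for a single random vector. They proved that the Standard VAE, made of Gaussian distributions and piecewise linear networks, is light-tailed. They therefore designed a polar architecture with an inverse-gamma prior, and they named extremes in time and space-time as the next step. We take up this question and find that the answer changes in time. Once it is conditioned on its own past, the Standard VAE produces power laws without any heavy-tailed input, and it can approximate all the usual heavy-tailed time series.

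\medskip\noindent\textbf{Related works:}
Light-tail theorems for feed-forward generators also appear in \citet{Jaini}, \citet{Huster} and \citet{TD}. Remedies rely on heavy-tailed noise \citep{Huster,GGP}, on adapted quantile parameterizations \citep{AGG}, or on a polar decomposition \citep{LNF,LRS,GD}; see \citet{EGS} for a review. The approximation guarantees in these works concern a vector of fixed dimension.

It has been known since \citet{Kesten} and \citet{Goldie} that a random recursion can turn light-tailed noise into a power law. Most multivariate results concern affine recursions \citep{BDM,AM}. Nonlinear recursions have been treated on the real line \citep{Goldie,Cline,ABB}, and in higher dimension when they are asymptotically similarities \citep{Mirek}. A ReLU network, however, generally remains nonlinear at infinity. For threshold models of higher order, \citet{CP} obtained stability and moment conditions. The theory of Markov tail chains \citep{JS} takes regular variation of the stationary law as an assumption.

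On the approximation side, moving maxima are dense in a large class of max-stable processes \citep{SW}, and every tail process belongs to some time series \citep{Janssen,PS}. These constructions use heavy-tailed noise and do not reproduce the bulk of a given series. Ornstein's theory approximates the bulk of a $\beta$-mixing process by finite Markov chains over an infinite horizon \citep{Ornstein}, but it gives no relative control of rare events.

\medskip\noindent\textbf{Main contributions:}
We call an autoregressive Standard VAE admissible if its decoder standard deviations grow linearly with the past values and the recursion is stable.
\begin{itemize}
\item We prove a Kesten theorem for all admissible models (Theorem~\ref{thm:kesten}). The tail index solves an eigenvalue equation, the tail constant is positive, and the angular measure has a positive density. We know of no earlier theorem that covers multivariate recursions with a general piecewise linear limit at infinity.
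\item Our main result is that, in dimension at least two, admissible models are dense among the $\beta$-mixing regularly varying series with Pareto-type tail and anticlustering (Theorem~\ref{thm:main}). The target need not be Markov. The distance controls the bulk and the extremes together, uniformly over levels and horizons.
\item We determine when an admissible one-lag model with the correct one-step law of the extremes has the correct tail index (Proposition~\ref{prop:onestep}).
\end{itemize}

\noindent\textbf{Organization of the paper:}
Section~\ref{sec:back} introduces the models, the targets and the distance. Section~\ref{sec:results} states the results, and Section~\ref{sec:arch} builds the approximating VAE. Section~\ref{sec:ccl} concludes. Appendix~\ref{app:tools} contains auxiliary results and Appendix~\ref{app:proofs} contains the proofs.

\section{Background}\label{sec:back}
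We write $|\cdot|$ for the $\ell^1$ norm and $\Sph$ for its unit sphere. For a signed measure, $\|\mu\|=\sup_A|\mu(A)|$. A function is \emph{piecewise linear} if it is continuous and affine on each of finitely many polyhedra covering its domain. These are exactly the functions computed by ReLU networks \citep{Arora}. Constants $C$ may change from line to line.

\subsection{Autoregressive VAE Framework}
Fix a number of lags $p\ge1$. Given the window $x=(\hat X_{t-p},\dots,\hat X_{t-1})\in\R^{mp}$, an \emph{autoregressive Standard VAE} draws a latent vector and then the next observation in $\R^m$:
\begin{equation}\label{eq:model}
Z_t\sim\cN\big(\mu_0(x),\diag\sigma_0(x)^2\big),\qquad
\hat X_t\sim\cN\big(\mu(x,Z_t),\diag\sigma(x,Z_t)^2\big).
\end{equation}
The four functions $\mu_0,\sigma_0,\mu,\sigma$ are piecewise linear. This is the Standard VAE of \citet{LNF}, made conditional as in \citet{Sohn}. There is no hidden memory, and each step has finite moments of all orders.

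\begin{condition}\label{c:var}
For some $\kappa>0$, every coordinate of $\sigma(x,z)$ is at least $\kappa(1+|x|)$.
\end{condition}

A piecewise linear $f$ has a limit $f^\infty(v)=\lim_{r\to\infty}f(rv)/r$, and $f-f^\infty$ is bounded. Indeed, $f^\infty$ is the same network with its biases set to zero. Replacing the four functions in \eqref{eq:model} by their limits gives the \emph{homogeneous model}. Let $(\Xi_n)$ be its chain of windows and $K$ its transition kernel. Then $K$ is \emph{homogeneous}: $K(rx,rA)=K(x,A)$ for $r>0$, and $K(0,\cdot)=\delta_0$. Define
\begin{equation}\label{eq:rho}
\rho(s)=\lim_{n\to\infty}\Big(\sup_{\theta\in\Sph}\EE_\theta|\Xi_n|^s\Big)^{1/n},\qquad s>0.
\end{equation}
This is the spectral radius of the operator $T_sf(\theta)=\int|y|^sf(y/|y|)\,K(\theta,dy)$ on $C(\Sph)$, where the integrand is zero at $y=0$.

\begin{condition}\label{c:stab}
$\rho(s)<1$ for some $s>0$.
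\end{condition}

A model is \emph{admissible} if it satisfies both conditions. The first can be enforced by adding $\kappa(1+|x|)$ to a non-negative network. The second says that large states contract on average.

\subsection{Extremes of Time Series}
A stationary series $X=(X_t)_{t\in\Z}$ in $\R^m$ is regularly varying with index $\alpha>0$ if, given $|X_0|>u$, the finite-dimensional laws of $X/u$ converge as $u\to\infty$ to those of a process $Y=R\Theta$. Here $\PP(R>r)=r^{-\alpha}$ for $r\ge1$, and $\Theta$ is independent of $R$ with $|\Theta_0|=1$. One calls $Y$ the \emph{tail process} and the law of $\Theta_0$ the \emph{angular measure}. It is enough to have convergence for the times $t\ge0$, and the property is equivalent to multivariate regular variation of all finite-dimensional laws \citep[Theorem 2.1]{BS09}.

The mixing coefficient $\beta_X(l)$ is the distance $\|\cdot\|$ between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge l}$ and the product of their laws.

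\begin{definition}\label{def:class}
The class $\cC_\alpha$ consists of the stationary series such that:
\begin{itemize}
\item[(C1)] $X$ is regularly varying with index $\alpha$, and $u^\alpha\PP(|X_0|>u)\to c\in(0,\infty)$;
\item[(C2)] $\beta_X(l)\to0$ as $l\to\infty$;
\item[(C3)] $\displaystyle\lim_{L\to\infty}\limsup_{u\to\infty}\PP\Big(\max_{L\le|t|\le u^\alpha/L}|X_t|>u\ \Big|\ |X_0|>u\Big)=0$.
\end{itemize}
\end{definition}
We call $c$ the \emph{tail constant}. No mixing rate is required. Condition (C3) is a form of the anticlustering condition of \citet{DH}. The class contains every finitely dependent series satisfying (C1). Under their usual regularity conditions, it also contains ARMA series with Pareto-type noise, GARCH series and affine stochastic recursions \citep[see][]{KS}.

\subsection{A Distance for All Levels and Horizons}
\begin{definition}
For stationary series $X$ and $X'$, let
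\[
d_u(X,X')=\inf\PP(|X_0-X'_0|>u),\qquad \Delta_\alpha(X,X')=\sup_{u>0}\,u^\alpha d_u(X,X'),
\]
where the infimum is over all jointly stationary couplings of the two entire series.
\end{definition}
The quantity $d_u$ is a variant of Ornstein's $\bar d$ distance \citep{Ornstein,GNS}. The coupling may depend on $u$. The factor $u^\alpha$ compares the frequency of errors of size $u$ with the frequency of observations of that size. Gluing two couplings conditionally independently over their common series gives
\begin{equation}\label{eq:tri}
d_{u+v}(X,X'')\le d_u(X,X')+d_v(X',X'').
\end{equation}

\section{Tail Properties of Series Sampled by Autoregressive VAEs}\label{sec:results}
\subsection{Admissible Models Are Heavy-tailed}
\begin{theorem}\label{thm:kesten}
Let $m,p\ge1$. For an admissible model, the equation $\rho(\alpha)=1$ has exactly one solution $\alpha>0$. The model has a unique stationary law, and the stationary output belongs to $\cC_\alpha$. Its mixing coefficients decay geometrically, and its angular measure is equivalent to the surface measure on the sphere.
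\end{theorem}

We call $\alpha$ the \emph{index} of the model. The theorem follows from two statements about Markov chains on $\R^d$. We give them in a uniform form, which is needed in Section~\ref{sec:arch}. Call a homogeneous kernel $K$ \emph{regular} if it has the following two properties:
\begin{itemize}
\item $\sup_{\theta\in\Sph}\int|y|^sK(\theta,dy)<\infty$ for every $s>0$;
\item $K(x,\cdot)$ has a density for $x\ne0$, which is positive and jointly continuous on $(\R^d\setminus\{0\})\times O$ for some open cone $O$ of full Lebesgue measure.
\end{itemize}

\begin{lemma}\label{lem:green}
Let $K$ be regular and satisfy Condition~\ref{c:stab}, and put $G=\sum_{n\ge0}K^n$. There is $\alpha>0$ with $\rho<1$ on $(0,\alpha)$, $\rho(\alpha)=1$ and $\rho>1$ on $(\alpha,\infty)$. There is a unique probability measure $S$ on $\Sph$ with $ST_\alpha=S$. Let $\nu$ be the law of $R\Theta_0$, where $\Theta_0\sim S$ is independent of $R$. Then
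\begin{equation}\label{eq:G1}
G(x,\{|y|>u\})\le C_s(|x|/u)^s\qquad\text{for all }x,\ u>0,\ 0<s\le\alpha.
\end{equation}
Moreover, there is a continuous $\alpha$-homogeneous function $H$, positive away from $0$, with $KH=H$ and such that, as measures on $\{|y|>1\}$,
\begin{equation}\label{eq:G2}
\sup_{\theta\in\Sph}\big\|u^\alpha G(\theta,u\,\cdot)-H(\theta)\nu\big\|\to0\qquad(u\to\infty).
\end{equation}
\end{lemma}
The chain $(Y_t)_{t\ge0}$ with kernel $K$ and $Y_0\sim\nu$ is the \emph{tail chain} of $K$.

\begin{proposition}\label{prop:unif}
Let $K$ be as in Lemma~\ref{lem:green}. Consider a family of Markov kernels $P$ such that every $P(x,\cdot)$ has full support and, with constants independent of $P$:
\begin{itemize}
\item[(A1)] $\int|y|^sP(x,dy)\le C_s(1+|x|)^s$ for every $s>0$;
\item[(A2)] $\|P(x,\cdot)-K(x,\cdot)\|\le C(1+|x|)^{-1/2}$;
\item[(A3)] for every ball, the measures $P^2(x,\cdot)$ with $x$ in the ball have a common minorant of mass at least some $\delta>0$.
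\end{itemize}
Then each $P$ has a unique invariant law $\pi$, and $c_P=\int(PH-H)\,d\pi$ belongs to $(0,\infty)$. For some $\lambda<1$, the stationary chain $\hat X$ satisfies the following, uniformly in $P$.
\begin{itemize}
\item[(i)] $\|P^t(x,\cdot)-\pi\|\le C\lambda^t(1+|x|^{\alpha/2})$ and $\beta_{\hat X}(t)\le C\lambda^t$.
\item[(ii)] For each $L$, in total variation as $u\to\infty$,
\[
u^\alpha\PP\big(|\hat X_0|>u,\ (\hat X_0,\dots,\hat X_L)/u\in\cdot\big)\to c_P\,\PP\big((Y_0,\dots,Y_L)\in\cdot\big).
\]
\item[(iii)] Uniformly in $1\le L\le n$, as $u\to\infty$,
\[
u^\alpha\sum_{t=L}^n\PP(|\hat X_0|>u,|\hat X_t|>u)\le C\lambda^L+nu^\alpha\PP(|\hat X_0|>u)^2+o(1).
\]
\end{itemize}
\end{proposition}

\subsection{Universal Approximation}
Theorem~\ref{thm:kesten} places the admissible models of index $\alpha$ inside $\cC_\alpha$. Our main result is that they are dense there.

\begin{theorem}\label{thm:main}
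Let $m\ge2$, $\alpha>0$, $X\in\cC_\alpha$ and $\varepsilon>0$. There is an admissible model with one lag, one latent variable and index exactly $\alpha$ whose stationary output $\hat X$ satisfies
\[
\Delta_\alpha(X,\hat X)<\varepsilon .
\]
\end{theorem}
For a scalar target, apply the theorem to $(X_t,0)$ and discard the second output coordinate.

\begin{corollary}\label{cor:main}
Let $m\ge2$, $X\in\cC_\alpha$ and $\delta>0$. One admissible model has both of the following properties, for all $n\ge1$ and $u>0$.
\begin{itemize}
\item[(i)] The two trajectories of length $n$ can be coupled so that
\[
\PP\Big(\max_{1\le t\le n}|X_t-\hat X_t|>\delta n^{1/\alpha}\Big)\le\delta.
\]
\item[(ii)] For every Borel set $A\subset(\R^m)^n$, with closed $\delta u$-neighbourhood $A^{\delta u}$ for the norm $\max_t|x_t|$,
\[
\PP\big((\hat X_1,\dots,\hat X_n)\in A\big)\le\PP\big((X_1,\dots,X_n)\in A^{\delta u}\big)+n\delta u^{-\alpha}.
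\]
The same bound holds with $X$ and $\hat X$ exchanged.
\end{itemize}
\end{corollary}
Both parts follow from a union bound, with $\varepsilon=\delta^{1+\alpha}$. The largest of $n$ observations has order $n^{1/\alpha}$. Part (i) therefore matches the dates, sizes and directions of the largest events, and their clusters, for every record length. In part (ii), for a fixed window, the error stays a small multiple of the probability of reaching level $u$, however large $u$ is.

\begin{remark}
A non-convergent slowly varying factor cannot be allowed in (C1). If $\Delta_\alpha(X,\hat X)<\varepsilon$ and $\hat X$ has tail constant $\hat c$, then for $0<\delta<1$ all limit points of $u^\alpha\PP(|X_0|>u)$ lie between $\hat c(1+\delta)^{-\alpha}-\varepsilon\delta^{-\alpha}$ and $\hat c(1-\delta)^{-\alpha}+\varepsilon\delta^{-\alpha}$. So this quantity converges for every $\Delta_\alpha$-limit of admissible models of index $\alpha$.
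\end{remark}

\subsection{What a One-step Fit Recovers}
Autoregressive models are usually fitted one step ahead, and \eqref{eq:model} has no explicit tail parameter. The next result describes the ideal case in which the fit is exact for extreme inputs.

\begin{proposition}\label{prop:onestep}
Let $X$ be stationary and regularly varying with index $\alpha$ and tail process $R\Theta$. Suppose that an admissible one-lag model, with index $\hat\alpha$ and homogeneous kernel $K$, satisfies $\PP(\Theta_1\in\cdot\mid\Theta_0)=K(\Theta_0,\cdot)$. Then $\hat\alpha\ge\alpha$, with equality if and only if $\PP(\Theta_{-1}=0)=0$. In that case the model also has the angular measure of $X$.
\end{proposition}
The event $\{\Theta_{-1}=0\}$ describes an extreme with no precursor of comparable size. If it has positive probability, the exact one-step fit underestimates the tail by a power of the level. The models of Theorem~\ref{thm:main} avoid this by creating faint precursors.

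\section{Architecture of the Approximating VAE}\label{sec:arch}
\subsection{Overall Strategy}
Fix $m\ge2$ and $X\in\cC_\alpha$, with tail constant $c$ and tail process $Y$. We construct a sequence of approximations, indexed by $k\ge2$, in three steps:
\begin{itemize}
\item we build a homogeneous model whose tail chain is close to $Y$;
\item we interrupt a bounded version of $X$ by excursions of this model;
\item we realize the resulting process, up to a small error, by finite networks.
\end{itemize}

\subsection{Growing a Cluster from a Precursor}\label{sec:seed}
Suppose first that the clusters have finitely many shapes $(q^i_1,\dots,q^i_N)$, $1\le i\le I$, with probabilities $w_i$. Suppose also that the vectors $q^i_j$ are non-zero and have distinct directions $\theta^i_j$. Choose one more direction $\theta^0$, for the precursor. For $\theta\in\Sph$ put
\[
g_\theta(x)=\big(|x|-B\,\big|x-|x|\theta\big|\big)_+,
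\]
with $B$ so large that at most one of the chosen directions has $g_\theta(x)>0$ at any $x$. For $0\le i\le I$ let $\Phi_i(r,z)=b_i(r-|z-2ir|)_+$. Given $M>0$, choose the constants $b_i>0$ so that, for $\xi\sim\cN(0,1)$,
\[
\EE\,\Phi_0(1,\xi)^\alpha=1,\qquad \EE\,\Phi_i(1,\xi)^\alpha=Mw_i\quad(i\ge1).
\]
We use the prior $\cN(0,|x|^2)$ and the decoder mean
\begin{equation}\label{eq:seed}
\mu(x,z)=\Phi_0(g_{\theta^0}(x),z)\,\theta^0+\sum_{i=1}^I\Phi_i(g_{\theta^0}(x),z)\,q^i_1+\sum_{i=1}^I\sum_{j<N}g_{\theta^i_j}(x)\frac{q^i_{j+1}}{|q^i_j|}.
\end{equation}
A state in direction $\theta^0$ is multiplied by random factors until it dies or releases a cluster. This is the classical mechanism of randomly stopped growth \citep{RH}. For large $M$, precursors account for a negligible share of the exceedances of any level. Adding a small decoder noise and rescaling gives the following.

\begin{proposition}\label{prop:seed}
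There are regular kernels $K_k$ that satisfy Condition~\ref{c:stab}, have index $\alpha$, and have the following properties. The kernel $K_k$ is given by the prior $\cN(0,|x|^2)$, a homogeneous piecewise linear mean with $|\mu_k(x,z)|\le C_k|x|$, and decoder standard deviations $\eta_k|x|$ with $\eta_k>0$. The tail chains $Y^k$ converge to $(Y_t)_{t\ge0}$ in finite-dimensional laws, and
\begin{equation}\label{eq:uac}
\lim_{L\to\infty}\limsup_{k\to\infty}\PP\Big(\sup_{t\ge L}|Y^k_t|>1\Big)=0.
\end{equation}
\end{proposition}

\subsection{Handing Over from the Bulk to the Tail}\label{sec:hand}
Switching mechanisms at one threshold would distort the clusters near that threshold. We spread the switch over many scales. Fix $k$, and let $G,H,\nu$ be given by Lemma~\ref{lem:green} for $K=K_k$. Let $e_1$ be the first basis vector. For an integer $J\ge k$ and a level $V\ge k$, set
\[
w(r)=\min\Big\{1,\frac{(\log(r/V))_+}{J}\Big\},\qquad \Psi(x)=(1-w(|x|))^{1/\alpha}x,
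\]
\[
z_j=V\exp(j+1)\,e_1,\qquad a_j=\frac{c}{JH(z_j)}\quad(1\le j\le J),\qquad a=\sum_ja_j.
\]
The map $\Psi$ is bounded. It removes about a fraction $w(u)$ of the exceedances of level $u$. Excursions launched from the points $z_j$ at rates $a_j$ will restore that fraction.

Define a Markov chain $E$ on $\{\mathsf{calm}\}\cup\R^m$. A state is \emph{free} if it is $\mathsf{calm}$ or lies in the closed unit ball. From a free state, $E$ jumps to $z_j$ with probability $a_j$ and to $\mathsf{calm}$ with probability $1-a$. From any other state it moves by $K$. An \emph{excursion} runs from a point $z_j$ up to and including the next visit to the unit ball.

Take $E$ stationary, and set $\tilde X^k_t=E_t$ during excursions. On each maximal calm period set $\tilde X^k_t=\Psi(X'_t)$, where $X'$ is a fresh copy of $X$, independent of everything else.

\begin{proposition}\label{prop:hand}
If $J=J_k$, and then $V=V_k$, are large enough, then $\Delta_\alpha(X,\tilde X^k)\to0$.
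\end{proposition}

\subsection{Storing the Bulk in a Finite Network}
The values on calm periods are bounded, so a long stretch of them can be rounded to one of finitely many words. We record the word, and the position within it, by a tiny displacement of the current observation. This changes the kernel $K_k$ only on a bounded set, so the index is unaffected.

\begin{proposition}\label{prop:net}
Fix $k$, with $J_k$ and $V_k$ chosen as in the proof of Proposition~\ref{prop:hand}. There are admissible models $\hat X^{k,n}$, $n\ge1$, with one lag, one latent variable and homogeneous kernel $K_k$, whose kernels form a family as in Proposition~\ref{prop:unif}. As $n\to\infty$, we have $d_u(\tilde X^k,\hat X^{k,n})\to0$ for every $u>0$, and the tail constants converge to a number within $(c+1)/k$ of $c$.
\end{proposition}

\section{Conclusion}\label{sec:ccl}
The light tails of the Standard VAE are a property of a single pass through the network. Under a growth condition on the decoder noise and a stability condition, its autoregressive version is regularly varying. In dimension at least two, such models approximate every series in $\cC_\alpha$, uniformly over levels and horizons.

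Our construction uses fine detail of the observations and gives no bound on the network size. Proposition~\ref{prop:onestep} also shows that an exact one-step fit of the extremes can give the wrong tail index. A training objective that provably finds a good model from one trajectory remains to be found.

\appendix
\section{Additional Notions}\label{app:tools}
\subsection{Results from the Literature}
\textbf{Krein--Rutman theorem} \citep[Section 19]{Deimling}. Let $T$ be a compact operator on $C(\Sph)$ that maps every non-zero $f\ge0$ to a strictly positive function. Its spectral radius is a simple positive eigenvalue, with a strictly positive eigenfunction and a unique eigenmeasure of mass one, which is positive.

\medskip\noindent\textbf{Key renewal theorem} \citep[Sections XI.1 and XI.9]{Feller}. Let $U$ be the renewal measure of a random walk on $\R$ whose steps have a density and a finite mean $\gamma>0$. If $\varphi$ is continuous and decays exponentially at $\pm\infty$, then $\int\varphi(t+y)U(dy)$ is bounded in $t$ and tends to $\gamma^{-1}\int\varphi$ as $t\to-\infty$.

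\medskip\noindent\textbf{Harris theorem} \citep[applied to $P^2$]{HM}. Suppose that $PF\le\lambda F+C$ with $F\ge0$ and $\lambda<1$, and that $P^2$ has a non-zero common minorant on each sublevel set of $F$. Then there is a unique invariant law $\pi$, it satisfies $\pi(F)\le C/(1-\lambda)$, and $\|P^t(x,\cdot)-\pi\|\le C'\lambda'^t(1+F(x))$. The constants $C'$ and $\lambda'<1$ depend only on those in the hypotheses.

\medskip\noindent\textbf{Tail processes.} The time change formula \citep[Theorem 3.1]{BS09} gives, for $f\in C(\Sph)$,
\begin{equation}\label{eq:tcf}
\EE\big[|\Theta_1|^\alpha f(\Theta_1/|\Theta_1|)\big]=\EE\big[f(\Theta_0)\one\{\Theta_{-1}\ne0\}\big].
\end{equation}
Under (C3), $\Theta_t\to0$ almost surely as $|t|\to\infty$ \citep[Proposition 4.2]{BS09}. In that case $\sum_t|\Theta_t|^\alpha<\infty$, and $Q=\Theta/(\sum_t|\Theta_t|^\alpha)^{1/\alpha}$ satisfies, for bounded measurable $f$,
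\begin{equation}\label{eq:cluster}
\EE f(\Theta)=\EE\sum_{j\in\Z}|Q_j|^\alpha f\big(Q_{j+\cdot}/|Q_j|\big);
\end{equation}
see \citet{Janssen} and \citet{PS}.

\subsection{A Coupling Lemma}
\begin{lemma}\label{lem:couple}
Let $W^k$ and $W'^k$ be two sequences of stationary series in $\R^m$.

\smallskip\noindent(a) Suppose that their finite-dimensional laws have the same weak limits, and that each sequence satisfies $\lim_l\limsup_k\beta(l)=0$. Then $d_u(W^k,W'^k)\to0$ for every $u>0$.

\smallskip\noindent(b) Let $p_k\to0$. Suppose that both sequences satisfy the following, with the same $c>0$ and the same tail process $Y=R\Theta$:
\begin{itemize}
\item[(R1)] for each $L$, $\ p_k^{-1}\PP(|W^k_0|>1,\ (W^k_0,\dots,W^k_L)\in\cdot)\to c\,\PP((Y_0,\dots,Y_L)\in\cdot)$ weakly;
\item[(R2)] $\lim_L\limsup_kp_k^{-1}\PP\big(|W^k_0|>1,\ \max_{L\le t\le1/(Lp_k)}|W^k_t|>1\big)=0$;
\item[(R3)] $\beta_{W^k}(\lceil\delta/p_k\rceil)\to0$ for every $\delta>0$.
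\end{itemize}
Then $d_2(W^k,W'^k)=o(p_k)$.
\end{lemma}

\begin{proof}
We drop the index $k$.

\step{Step 1: From blocks to series.}
Cut the positive times into blocks of length $N$, separated by gaps of length $l$. Let $\Gamma$ be a coupling of the two block laws. Generate the pairs of blocks one after another. For each series, couple the conditional law of its next block, given its earlier blocks, maximally with the unconditional law. Glue these two couplings to $\Gamma$. Each pair of blocks then agrees with a draw from $\Gamma$, except with probability at most $\beta_W(l)+\beta_{W'}(l)$. Fill in the gaps from their conditional laws.

Averages of the shifts of this coupling are tight, and their limit points are stationary couplings. The set $\{|x-x'|>u\}$ is open. Hence $d_u(W,W')$ is at most the lower limit of the time averages of $\PP(|W_t-W'_t|>u)$.

For (a), choose $\Gamma$ so that the blocks are within $u$ of each other with probability tending to one. Then $\limsup_kd_u\le\limsup_k(\beta_W(l)+\beta_{W'}(l))+l/N$. Let $N\to\infty$ and then $l\to\infty$.

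\step{Step 2: Rounding.}
For (b), put $A_t=0$ if $|W_t|\le1$, and otherwise let $A_t\ne0$ be a nearest point of $m^{-1}\Z^m$ to $W_t$. Define $A'$ likewise. If $A_t=A'_t$, then $|W_t-W'_t|\le2$.

The discontinuities of the rounding map meet each ray from the origin in a countable set, and do not include the origin. They are therefore null for $Y_t=R\Theta_t$. By (R1), the laws of $(A_0,\dots,A_L)$ on $\{A_0\ne0\}$ for the two sequences differ by $o(p)$ in total variation, for each $L$.

For a word $v$ of length $L$ with non-zero first letter, let
\[
\omega(v)=\PP\big(A_{-L}=\dots=A_{-1}=0,\ (A_0,\dots,A_{L-1})=v\big).
\]
Decomposing by the last non-zero letter before time $0$ gives
\[
\omega(v)=\PP(A_{0:L-1}=v)-\sum_{j=1}^L\PP(A_{-j}\ne0,\ A_{-j+1:-1}=0,\ A_{0:L-1}=v).
\]
Each event on the right begins with a non-zero letter. By stationarity, $\sum_v|\omega(v)-\omega'(v)|=o(p)$.

\step{Step 3: Comparing the block laws.}
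Call a time $t$ \emph{$L$-bad} if $A_t\ne0$ and $A_s\ne0$ for some $s$ with $L\le s-t\le1/(Lp)$. Let $\epsilon_L$ be the larger of the two upper limits over $k$ in (R2). Take $N=\lfloor1/(Lp)\rfloor$, and let $D$ be the number of $L$-bad times in a block. Then $\EE D\le(\epsilon_L+o(1))Np$.

For $L<i\le N-L$, let $[i,v]$ be the block that carries $v$ from position $i$ and is zero elsewhere. Its probability is at most $\omega(v)$. Call $i$ a \emph{start} if $A_i\ne0$ and the preceding $L$ letters vanish. If a block has a start at $i$ but is not of the form $[i,v]$, then $D\ge1$. Also, the non-zero letter preceding any start other than the first is bad, so such a block has at most $1+D\le2D$ starts. Thus
\[
\sum_{i,v}\big(\omega(v)-\PP([i,v])\big)\le2\,\EE D.
\]
A non-zero block that is not of any form $[i,v]$ contains a bad time or a non-zero letter within $L$ of its ends. This has probability at most $\EE D+O(Lp)$. Altogether, the two laws of the rounded blocks are within $(6\epsilon_L+o(1))Np$ of each other.

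\step{Step 4: Counting errors.}
Apply Step 1 with $l=\lceil\delta/p\rceil$ and with $\Gamma$ maximal for the rounded blocks. Fix $L_0\le L$. In any block, all but at most $L_0$ non-zero letters are $L_0$-bad. Two unequal blocks therefore differ in at most $2L_0$ positions, apart from their $L_0$-bad times. Since $Np\to1/L$, (R3) gives
\[
\limsup_k p^{-1}d_2(W,W')\le12L_0\epsilon_L+2\epsilon_{L_0}+2c\delta L,
\]
where the last term accounts for the gaps. Let $\delta\to0$, then $L\to\infty$, then $L_0\to\infty$.
\end{proof}

Since $d_u\le1$ and $d_u$ is non-increasing in $u$, the conclusion of (a) implies $\sup_{u\le U}u^\alpha d_u\to0$ for every finite $U$. Note also that, if $X\in\cC_\alpha$ and $v_k\to\infty$, then $X/v_k$ satisfies (R1)--(R3) with $p_k=v_k^{-\alpha}$.

\section{Proofs}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:green}}
The change of measure goes back to \citet{Kesten}. Regeneration was used in the affine case by \citet{AM}.

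\step{Step 1: Eigenfunctions.}
By Scheff\'e's lemma and the moment bounds, $x\mapsto(1+|y|^s)K(x,dy)$ is continuous in total variation for $x\ne0$. So $T_s$ is compact by the Arzel\`a--Ascoli theorem, and the Krein--Rutman theorem applies. It gives a continuous $s$-homogeneous function $H_s$, comparable to $|x|^s$, with $KH_s=\rho(s)H_s$.

Put $\rho(0)=1$. H\"older's inequality shows that $\log\rho$ is convex. Moreover $\rho(s)\ge2^s\inf_\theta K(\theta,\{|y|>2\})\to\infty$. With Condition~\ref{c:stab}, this gives the claims on $\alpha$, and the Krein--Rutman theorem gives $S$. For $s<\alpha$, \eqref{eq:G1} follows by summing Markov's inequality for $K^nH_s=\rho(s)^nH_s$.

\step{Step 2: Regeneration.}
Let $\tilde\EE$ refer to the Markov kernel $H_\alpha(y)K(x,dy)/H_\alpha(x)$. Write $\theta_n=\Xi_n/|\Xi_n|$ and $\ell_n=\log|\Xi_n|$. By regularity, from any state, the law of the next direction and the next increment of $\ell$ dominates $\delta\,\Lambda\otimes\mathrm{Unif}[0,1]$. Here $\delta>0$ and the probability measure $\Lambda$ on $\Sph$ are fixed.

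At each step, use this component with probability $\delta$, and let $\tau_1<\tau_2<\cdots$ be the times at which it is used. Then $\theta_{\tau_i}$ has law $\Lambda$ and is independent of $\ell_{\tau_i}$ and of the past. So $(\ell_{\tau_i})$ is a random walk whose steps have a density.

The increments satisfy $\sup_\theta\tilde\EE_\theta e^{\alpha|\ell_1|}<\infty$, and $\tau_1$ is geometric. By the Cauchy--Schwarz inequality, for some small $b\in(0,\alpha)$,
\begin{equation}\label{eq:cycle}
\sup_\theta\tilde\EE_\theta\Big[\tau_1\exp\Big(b\max_{n\le\tau_1}|\ell_n|\Big)\Big]<\infty.
\end{equation}
For $0<s<\alpha$ we have $\tilde\EE_\theta e^{-(\alpha-s)\ell_n}\le C\rho(s)^n$, so $\liminf\ell_n/n>0$ almost surely. The steps of the random walk therefore have a finite mean $\gamma>0$.

\step{Step 3: Weak convergence.}
Let $f$ be bounded and continuous, and vanish near the origin. Put $F(\theta,t)=(f/H_\alpha)(e^t\theta)$, so that $|F(\theta,t)|\le Ce^{-\alpha|t|}$. Then
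\[
u^\alpha\int f(y/u)\,G(\theta,dy)=H_\alpha(\theta)\,\tilde\EE_\theta\sum_{n\ge0}F(\theta_n,\ell_n-\log u).
\]
By \eqref{eq:cycle}, the terms with $n<\tau_1$ contribute $O(e^{-b|\log u|})$. The other terms of the expectation sum to
\[
\tilde\EE_\theta\int\varphi(\ell_{\tau_1}-\log u+y)\,U(dy),\qquad \varphi(t)=\tilde\EE_\Lambda\sum_{n<\tau_1}F(\theta_n,t+\ell_n),
\]
where $U$ is the renewal measure of the walk. The function $\varphi$ is continuous and $O(e^{-b|t|})$.

By the key renewal theorem, the whole expression is bounded in $\theta$ and $u>0$. This proves \eqref{eq:G1} for $s=\alpha$. Since $\ell_{\tau_1}$ is tight uniformly in $\theta$, the expression also converges, uniformly in $\theta$, to $H_\alpha(\theta)\gamma^{-1}\int\varphi$. This limit has the form $H(\theta)\bar\nu(f)$, where $H$ is a positive multiple of $H_\alpha$ and $\bar\nu=\alpha r^{-\alpha-1}dr\otimes S'$ in polar coordinates, for some probability measure $S'$.

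\step{Step 4: Total variation.}
Let $m_u=u^\alpha G(\theta,u\,\cdot)$. For $u>1$ we have $m_u=m_uK$ on $\{|y|>1\}$. Also $m_u(|x|>r)\le Cr^{-\alpha}$ and $K(x,\{|y|>1\})\le C|x|^{2\alpha}$. So the starting points outside $\{\epsilon\le|x|\le1/\epsilon\}$ contribute at most $C\epsilon^\alpha$ to $m_uK$ on $\{|y|>1\}$. The same holds for $\bar\nu K$.

On this annulus, $x\mapsto K(x,\cdot)$ is uniformly continuous in total variation. A finite partition of unity and Step 3 show that $m_u\to H(\theta)\bar\nu K$ in total variation on $\{|y|>1\}$, uniformly in $\theta$. Hence $\bar\nu K=\bar\nu$ there, and everywhere by scaling. This says that $S'T_\alpha=S'$. So $S'=S$, and \eqref{eq:G2} follows.\qed

\subsection{Proof of Proposition~\ref{prop:unif}}
\step{Step 1: Ergodicity.}
By (A1), (A2) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pert}
\int|y|^s\,|P-K|(x,dy)\le C_s(1+|x|)^{s-1/4}.
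\end{equation}
For $0<s<\alpha$ this gives $PH_s\le\lambda_sH_s+C_s$ with $\lambda_s<1$. The Harris theorem yields $\pi$, uniform bounds on its moments of each order $s<\alpha$, and the first part of (i). The second part follows from $\beta_{\hat X}(t)=\int\|P^t(x,\cdot)-\pi\|\,\pi(dx)$.

\step{Step 2: The tail.}
We follow the implicit renewal idea of \citet{Goldie}. Let $\psi=\pi-\pi K=\pi(P-K)$. By \eqref{eq:pert}, the measure $|\psi|$ has a uniformly bounded moment of order $\alpha+1/8$, and $\psi(H)=c_P$. We have $\pi=\psi\sum_{n<N}K^n+\pi K^N$, and $\pi K^N(H_s)\to0$ for $s<\alpha$. Hence, on $\{|y|>1\}$,
\[
u^\alpha\pi(u\,\cdot)=\int\psi(dx)\,u^\alpha G(x,u\,\cdot).
\]
The integrand has mass at most $C|x|^\alpha$. By \eqref{eq:G2} and homogeneity, it converges to $H(x)\nu$ uniformly on bounded sets. Thus $u^\alpha\pi(u\,\cdot)\to c_P\nu$ in total variation, uniformly in $P$.

Start from $uY_0$ and couple the kernels $P$ and $K$ for $L$ steps. By (A2), the coupling fails with probability at most $C\sum_{t<L}\EE(1+u|Y_t|)^{-1/2}$. This tends to zero because $Y_t\ne0$ almost surely. This proves (ii).

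\step{Step 3: Positivity of the constant.}
Take $s$ with $\max(0,\alpha-1/4)<s<\alpha$. By \eqref{eq:pert},
\[
P(H-H_s)-(H-H_s)\ge(1-\rho(s))H_s-C(1+|x|)^{\alpha-1/4}.
\]
The right side is non-negative outside some ball $B_0$. Put $g=(H-H_s-\max_{B_0}(H-H_s))_+$. Then $Pg\ge g$ everywhere, and $Pg>0=g$ on $B_0$. Since $\pi$ has full support, $\int(Pg-g)\,d\pi>0$.

For $M>0$ we have $\int P(g\wedge M)\,d\pi=\int(g\wedge M)\,d\pi$ and $g\wedge M\ge g-g^2/M$. Also $P(g^2)\le C(1+g^2)$ by (A1), because $1+g$ is comparable to $1+|x|^\alpha$. Therefore
\[
\int_{g\le M}(Pg-g)\,d\pi\le\frac CM\int_{g\le M}(1+g^2)\,d\pi+M\pi(g>M).
\]
If $c_P=0$, then $M\pi(g>M)\to0$ by Step 2, and the whole right side tends to zero. This is a contradiction. As $c_P\ge0$ by Step 2, we get $c_P>0$.

\step{Step 4: Anticlustering.}
Take $s=\alpha/2$. By Step 2, $\EE[|\hat X_0|^s;|\hat X_0|>u]\le Cu^{s-\alpha}$. The drift inequality and (i) give, respectively,
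\[
\PP(|\hat X_0|>u,|\hat X_t|>u)\le Cu^{-\alpha}(\lambda^t+u^{-s}),\qquad
\PP(|\hat X_0|>u,|\hat X_t|>u)\le\PP(|\hat X_0|>u)^2+C\lambda^t.
\]
Use the first bound for $t\le2\alpha\log u/\log(1/\lambda)$ and the second for larger $t$. Summing gives (iii).\qed

\subsection{Proof of Theorem~\ref{thm:kesten}}
Let $P$ be the kernel of the window chain. We apply Proposition~\ref{prop:unif} to $P^p$ and $K^p$, which generate disjoint blocks of $p$ observations.

If $\xi$ and $\xi'$ are the standard Gaussian vectors driving \eqref{eq:model}, the new observation has norm at most $C(1+|x|)(1+|\xi|)(1+|\xi'|)$. This gives all the moment bounds.

By Condition~\ref{c:var}, the conditional density of a new observation is positive and jointly continuous. This gives full support and (A3). The same is true for the homogeneous model when $x\ne0$, since its standard deviations are at least $\kappa|x|$. So $K^p$ is regular, with $O$ the set of blocks whose first observation is non-zero.

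Drive both models with the same $\xi$. Their decoder means and standard deviations then differ by at most $C(1+|\xi|)$. Hence $\|P(x,\cdot)-K(x,\cdot)\|\le C/|x|$. The first new observation remains in the window for the next $p-1$ steps. Its norm exceeds $|x|^{1/2}$ except with probability $O(|x|^{-1/2})$. This gives (A2).

The invariant law $\pi$ of $P^p$ is unique, so $\pi P=\pi$. By Proposition~\ref{prop:unif}, the block series is regularly varying, has a positive tail constant and mixes geometrically. It satisfies (C3) by (iii) and stationarity. These properties pass to $\hat X$. Its tail constant is positive because a block of norm above $u$ contains an observation of norm above $u/p$.

Finally, $\bar\nu=\bar\nu K^p$ is equivalent to Lebesgue measure. So is its marginal on one observation, which proves the claim on the angular measure.\qed

\subsection{Proof of Proposition~\ref{prop:onestep}}
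Let $S_X$ be the law of $\Theta_0$. By the hypothesis and \eqref{eq:tcf}, $S_XT_\alpha f=\EE[f(\Theta_0)\one\{\Theta_{-1}\ne0\}]$. Take for $f$ the positive eigenfunction $h$ of $T_\alpha$. Then
\[
\rho(\alpha)=\frac{\EE[h(\Theta_0)\one\{\Theta_{-1}\ne0\}]}{\EE h(\Theta_0)}\le1,
\]
with equality exactly when $\Theta_{-1}\ne0$ almost surely. Lemma~\ref{lem:green} gives the comparison with $\hat\alpha$. In the case of equality $S_XT_\alpha=S_X$, so $S_X=S$.\qed

\subsection{Proof of Proposition~\ref{prop:seed}}
\step{Step 1: Finitely many shapes.}
For a random sequence $Q'$ with $0<\EE\sum_j|Q'_j|^\alpha<\infty$, define a law for $\Theta$ by the right side of \eqref{eq:cluster}, normalized to mass one. Let $Y[Q']=R\Theta$. Thus $Y=Y[Q]$.

Choose $Q^k$ with $\EE\sum_j|Q^k_j-Q_j|^\alpha\to0$, taking finitely many values, all supported on one finite interval. Since $m\ge2$, a small perturbation makes all their entries on this interval non-zero, with distinct directions. Dominated convergence in \eqref{eq:cluster} gives $Y[Q^k]\to Y$ in finite-dimensional laws.

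Up to a normalizing factor that tends to one, $\PP(\sup_{t\ge L}|Y_t[Q^k]|>1)$ equals
\[
\EE\sum_j\min\Big(|Q^k_j|,\sup_{t\ge j+L}|Q^k_t|\Big)^\alpha\le\EE\sum_{|j|>n}|Q^k_j|^\alpha+(2n+1)\,\EE\sum_{t\ge L-n}|Q^k_t|^\alpha.
\]
Let $k$, then $L$, then $n$ tend to infinity. This proves \eqref{eq:uac} for $Y[Q^k]$.

\step{Step 2: The model without decoder noise.}
Fix $k$ and use the shapes of $Q^k$ in \eqref{eq:seed}. Let $K^\eta$ be the kernel with this mean and decoder standard deviations $\eta|x|$, and let $T^\eta$ be its operator $T_\alpha$.

For $\eta=0$, every state is sent to the origin or to one of the chosen rays. Suppose that $S^0T^0=\rho^0S^0$ for a probability measure $S^0$ and some $\rho^0>0$. Then $S^0$ is carried by the chosen directions, and
\[
\rho^0S^0(\theta^0)=S^0(\theta^0),\qquad
\rho^0S^0(\theta^i_1)=Mw_i|q^i_1|^\alpha S^0(\theta^0),\qquad
\rho^0S^0(\theta^i_{j+1})=\frac{|q^i_{j+1}|^\alpha}{|q^i_j|^\alpha}S^0(\theta^i_j).
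\]
So $S^0(\theta^0)>0$ and $\rho^0=1$, and $S^0$ is proportional to $\delta_{\theta^0}+M\sum_{i,j}w_i|q^i_j|^\alpha\delta_{\theta^i_j}$.

Let $Y^0$ be the $K^0$-chain started from $R\Theta_0$ with $\Theta_0\sim S^0$. Given $\Theta_0\ne\theta^0$, it has the law of $(Y_t[Q^k])_{t\ge0}$. Choose $M$ so that $S^0(\theta^0)\le1/k$.

For $s=\alpha/2$, strict Jensen's inequality gives $\EE\Phi_0(1,\xi)^s<1$. A released cluster ends within $N$ steps. Hence, for $K^0$ and some $n$,
\begin{equation}\label{eq:contr}
\sup_\theta\EE_\theta|\Xi_n|^s<1/2.
\end{equation}

\step{Step 3: Adding noise.}
For $\eta>0$ the kernel $K^\eta$ is regular. Let $\rho^\eta$ and $S^\eta$ be the Krein--Rutman eigenvalue and eigenmeasure of $T^\eta$. The numbers $\rho^\eta$ are bounded as $\eta\to0$.

They are also bounded away from zero. Let $A=\{\theta\in\Sph:g_{\theta^0}(\theta)>1/2\}$. From $\theta\in A$, a latent value in $[-1/4,1/4]$ gives a mean $r\theta^0$ with $r\ge b_0/4$. So $T^\eta\one_A\ge c'\one_A$ for small $\eta$, with $c'>0$ fixed. Since $S^\eta(A)>0$, we get $\rho^\eta\ge c'$.

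For continuous $f$, $T^\eta f\to T^0f$ uniformly. Every limit point of $(\rho^\eta,S^\eta)$ therefore solves the equation of Step 2. Hence $\rho^\eta\to1$ and $S^\eta\to S^0$ weakly.

Multiply the decoder mean and standard deviations by $(\rho^\eta)^{-1/\alpha}$, a factor that tends to one. The resulting kernel has $\rho(\alpha)=1$ and eigenmeasure $S^\eta$. For small $\eta$ it satisfies \eqref{eq:contr}, and hence Condition~\ref{c:stab}. Its tail chain converges to $Y^0$ in finite-dimensional laws, by continuity of \eqref{eq:seed}. By \eqref{eq:contr}, the $s$-th moments of this chain decay geometrically, uniformly in small $\eta$. So the probability of $\{\sup_{t\ge L}|Y_t|>1\}$ converges as well, for each $L$.

Choose $\eta$ so that the error in these probabilities, for $L\le k$, and the Prokhorov distance on the times $0,\dots,k$ are at most $1/k$. This defines $K_k$, and Step 1 completes the proof.\qed

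\subsection{Proof of Proposition~\ref{prop:hand}}
\step{Step 1: Choice of $J$.}
Consider $u^\alpha G(z_j,u\,\cdot)/H(z_j)$ as a measure on $\{|y|>1\}$. It depends only on $u/|z_j|$ and has bounded mass. It tends to $\nu$ as this ratio tends to infinity, by \eqref{eq:G2}. It tends to zero as the ratio tends to zero, by \eqref{eq:G1} with $s<\alpha$.

So this measure is within $1/(2ck)$ of $\one\{|z_j|<u\}\nu$, except for a number of indices $j$ bounded independently of $u$, $J$ and $V$. The proportion of indices with $|z_j|<u$ is within $2/J$ of $w(u)$. We can therefore choose $J\ge k$ so that, for all $V$ and $u$, on $\{|y|>1\}$,
\begin{equation}\label{eq:inj}
\Big\|u^\alpha\sum_ja_jG(z_j,u\,\cdot)-c\,w(u)\nu\Big\|\le\frac1k.
\end{equation}

\step{Step 2: Choice of $V$.}
Choose $V\ge k$ so large that each of
\begin{equation}\label{eq:V}
\sum_ja_j\big(1+G(z_j,\{|y|>1\})\big),\qquad aC_\alpha,\qquad a\max_{|x|\le1}H(x),\qquad \PP\Big(\min_{t\le k}|Y^k_t|\le1/V\Big)
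\end{equation}
is at most $1/k$, where $C_\alpha$ is the constant in \eqref{eq:G1}. For the first quantity this is possible by \eqref{eq:G1} with $s<\alpha$.

The free states form an aperiodic atom of $E$ with finite mean return time. Let $q$ be their stationary probability. Then $\PP(E_0\ne\mathsf{calm})\le1/k$, so $q\ge1-1/k$.

On $\R^m$, the stationary law of $E$ is $q\sum_ja_jG^\circ(z_j,\cdot)$, where $G^\circ$ counts the visits of the $K$-chain up to its entrance into the unit ball. By the strong Markov property, $G-G^\circ$ gives mass at most $C_\alpha u^{-\alpha}$ to $\{|y|>u\}$. With \eqref{eq:inj}, we get for all $u\ge1$, on $\{|y|>1\}$,
\begin{equation}\label{eq:exc}
\big\|u^\alpha\PP(E_0\in u\,\cdot)-c\,w(u)\nu\big\|\le(c+2)/k.
\end{equation}

\step{Step 3: Mixing and bounded levels.}
Condition on the whole of $E$. By stationarity of $X$, the law of $(\tilde X^k_t)_{t\le0}$ depends only on $(E_t)_{t\le0}$, and that of $(\tilde X^k_t)_{t\ge l}$ only on $(E_t)_{t\ge l}$. At most one calm period meets both half-lines. Therefore
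\begin{equation}\label{eq:mix}
\beta_{\tilde X^k}(l)\le\beta_X(l)+\beta_E(l).
\end{equation}
Here $\beta_E(l)\le\beta_E(1)\le2\PP(E_0\ne\mathsf{calm})+a\le3/k$. For fixed $k$, we also have $\beta_E(l)\to0$.

The finite-dimensional laws of $\tilde X^k$ converge to those of $X$, since $\Psi(x)=x$ for $|x|\le V$. By Lemma~\ref{lem:couple}(a), $u^\alpha d_u(X,\tilde X^k)\to0$ uniformly for bounded $u$.

It remains to treat an arbitrary sequence $v_k\to\infty$, possibly along a subsequence of indices. We show that $\tilde X^k/v_k$ satisfies (R1)--(R3) with $p_k=v_k^{-\alpha}$, constant $c$ and tail process $Y$. Lemma~\ref{lem:couple}(b) then gives $v_k^\alpha d_{2v_k}(X,\tilde X^k)\to0$, as required. Property (R3) follows from \eqref{eq:mix}. Passing to a subsequence, we may assume that $w_k(v_k)\to\bar w\in[0,1]$.

\step{Step 4: Property (R1).}
Suppose first that time $0$ is calm. With probability tending to one, independently of the copy of $X$, the next $L$ times are calm too. Put $\phi=(1-\bar w)^{1/\alpha}$. Since $J_k\to\infty$, we have $\Psi_k(v_ky)/v_k\to\phi y$ locally uniformly. Also $|\Psi_k(x)|\le|x|$. The calm contribution to (R1) thus converges to
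\[
c\,\PP\big(\phi|Y_0|>1,\ \phi Y\in\cdot\big)=c(1-\bar w)\,\PP(Y\in\cdot),
\]
by the scaling property of the Pareto variable $R$.

Now suppose that time $0$ lies in an excursion. If $v_k\le V_k$, the contribution has mass $O(1/k)$ by \eqref{eq:exc}, and $w_k(v_k)=0$. If $v_k>V_k$, use \eqref{eq:exc} and the last bound in \eqref{eq:V}. For $L\le k$, the contribution is within $O(1/k)$ of $c\,w_k(v_k)$ times the law of $(Y^k_0,\dots,Y^k_L)$. In both cases it converges to $c\bar w\,\PP(Y\in\cdot)$. The two contributions add up to the required limit.

\step{Step 5: Property (R2).}
Consider an exceedance of $v_k$ at time $0$ and another in $[L,v_k^\alpha/L]$. If both belong to the same calm period, the probability is controlled by (C3), because $|\Psi(x)|\le|x|$. If both belong to the same excursion, \eqref{eq:exc} bounds it by
\[
v_k^{-\alpha}\Big(c\,\PP\big(\sup_{t\ge L}|Y^k_t|>1\big)+O(1/k)\Big),
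\]
which is controlled by \eqref{eq:uac}.

Otherwise the second exceedance belongs to a later calm period or a later excursion. Later calm periods use fresh copies of $X$. At each time, an excursion starts from $z_j$ with conditional probability at most $a_j$. So, given the exceedance at time $0$, this case has probability at most
\[
\frac{v_k^\alpha}{L}\Big(\PP(|X_0|>v_k)+\sum_ja_jG(z_j,\{|y|>v_k\})\Big)\le\frac{2c+o(1)}L,
\]
by \eqref{eq:inj}. This proves (R2).\qed

\subsection{Proof of Proposition~\ref{prop:net}}
We drop the index $k$ from $K_k,\mu_k,\eta_k$ and $\tilde X^k$. Constants may depend on $k$, but not on $n$.

\step{Step 1: Labels.}
Round $(\Psi(X_1),\dots,\Psi(X_n))$, with error at most $1/n$ in each entry, to a random word with finitely many values. A label $s=(v,i)$ consists of a possible word $v$ and a position $i\le n$. Choose points $y_s$ within $1/n$ of $v_i$, distinct from each other and from the points $z_j$. Add a label $0$.

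To each label we attach a law with finite support. It gives mass $a_j$ to $z_j$. For $s=(v,i)$ with $i<n$, the remaining mass $1-a$ goes to $y_{(v,i+1)}$. For $i=n$, and for the label $0$, it goes to $y_{(v',1)}$, where $v'$ is a fresh random word.

\step{Step 2: Networks.}
Let $\tau>0$ be small, depending on $n$. For $s\ne0$, let $D_s$ be the closed ball of radius $\tau$ around $y_s$. Let $D_0$ be the closed unit ball with the open balls of radius $6\tau$ around the $y_s$ removed. These sets are polyhedral, so the $\ell^1$ distances to them are piecewise linear. Their closed $2\tau$-neighbourhoods are disjoint. Let $\cU$ be the union of these neighbourhoods and the unit ball. Then $\cU\subset\{|x|\le V\exp(J)+3\}$, and no $z_j$ belongs to $\cU$.

Take the prior $\cN(0,\sigma_0(x)^2)$ with $\sigma_0(x)=\max(|x|,1)$. For each label choose a piecewise linear map $f_s:\R\to\R^m$, with values in the convex hull of the points $y_{s'}$ and $z_j$. We require that the law of $f_s(\sigma_0(x)\xi)$ tends in total variation to the law attached to $s$ as $\tau\to0$, uniformly for $\dist(x,D_s)\le\tau$. Such a map is obtained by interpolating a step function on short intervals, since $\sigma_0$ varies by $O(\tau)$ on this set.

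Let $\chi_s(x)=\min\{1,(2-\dist(x,D_s)/\tau)_+\}$. Let $\operatorname{clip}(v,b)$ truncate each coordinate of $v$ to $[-b,b]$. For a large constant $B'$, define
\begin{align*}
\hat\mu(x,z)&=\mu(x,z)+\sum_s\operatorname{clip}\big(f_s(z)-\mu(x,z),\,B'\chi_s(x)\big),\\
\hat\sigma(x)&=\min\Big\{\eta\sigma_0(x),\ \tau^2+\frac{B'}\tau\min_s\dist(x,D_s)\Big\}.
\end{align*}
These functions are piecewise linear. Recall that $|\mu(x,z)|\le C|x|$. For $B'$ large and independent of $n$, and $\tau$ small, we have:
\begin{itemize}
\item $\hat\mu(x,z)=f_s(z)$ within distance $\tau$ of $D_s$, and $\hat\sigma=\tau^2$ on $D_s$;
\item $\hat\sigma=\eta\sigma_0$ at distance at least $\tau$ from every $D_s$;
\item the resulting kernel $P$ equals $K$ outside $\cU$.
\end{itemize}
The model satisfies Condition~\ref{c:var} and has homogeneous kernel $K$, so it is admissible. Its means and standard deviations are bounded on $\cU$ independently of $n$. This gives (A1) and (A2).

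For (A3), let $B_1$ be the unit ball around $z_J$, which is disjoint from $\cU$. Let $x$ range over a fixed ball. If $x$ is within $\tau$ of some $D_s$, the mean equals $z_J$ with probability at least $a_J/2$, and the standard deviation is bounded above. Otherwise the mean is bounded and the standard deviation is bounded above and below. In both cases $P(x,B_1)$ is bounded below independently of $n$. From $B_1$ the chain moves by $K$, which has a common minorant there. This proves (A3).

\step{Step 3: Convergence of the stationary laws.}
Start $\hat X$ in $D_0$ and $E$ at the same point. We couple $\hat X$ and $\tilde X$ up to time $n$.

On calm periods, use the rounded copy of $X$ as the word, and make the same decisions to launch an excursion. A step aimed at $y_s$ lands in $D_s$ with probability tending to one as $\tau\to0$, since the noise has size $\tau^2$. After a jump aimed at $z_j$, the next states can be made equal with probability tending to one, by continuity of $K$ in total variation.

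The two excursions then coincide until they enter $\cU$. The Lebesgue measure of $\cU\setminus D_0$ tends to zero and $K$ has densities. So with probability tending to one, an entrance before time $n$ is into $D_0$, and the construction starts again. Choose $\tau=\tau_n$ so that, with probability at least $1-1/n$, for all $t\le n$,
\[
|\hat X_t-\tilde X_t|\le3/n\qquad\text{and}\qquad\one\{\hat X_t\in\cU\}=\one\{E_t\text{ is free}\}.
\]

Consider a window $[t,t+L]$. As $t\to\infty$, its law converges in total variation to the stationary one. For $\hat X$ this is uniform in $n$, by Proposition~\ref{prop:unif}(i). For $(\tilde X,E)$ it follows from ergodicity of $E$ and stationarity of $X$. Hence the stationary finite-dimensional laws of $(\hat X_t,\one\{\hat X_t\in\cU\})$ converge to those of $(\tilde X_t,\one\{E_t\text{ is free}\})$. Lemma~\ref{lem:couple}(a), with \eqref{eq:mix} and Proposition~\ref{prop:unif}(i), gives $d_u(\tilde X,\hat X)\to0$.

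\step{Step 4: The tail constant.}
Since $PH=H$ outside $\cU$, Step 3 and the uniform moment bounds give
\[
c_P=\EE\big[H(\hat X_1)-H(\hat X_0);\ \hat X_0\in\cU\big]\longrightarrow\EE\big[H(\tilde X_1)-H(\tilde X_0);\ E_0\text{ is free}\big].
\]
Every calm time follows a free time. The contributions of calm times to the two terms therefore cancel, by stationarity. What remains is
\[
q\sum_ja_jH(z_j)-\EE\big[H(E_0);\ |E_0|\le1\big].
\]
The first term equals $qc$. Each excursion visits the unit ball once, so the second term is at most $a\max_{|x|\le1}H\le1/k$. Since $1-1/k\le q\le1$, the limit is within $(c+1)/k$ of $c$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $k$ and apply Proposition~\ref{prop:unif} to the family $(\hat X^{k,n})_n$. Choose $L_k\ge k$ so that the term $C\lambda^{L_k}$ in (iii) is at most $1/k$. Then choose $U_k\ge k$, independently of $n$, with two properties:
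\begin{itemize}
\item for $u\ge U_k$, the error in (ii) with $L=L_k$, and the term $o(1)$ in (iii), are at most $1/k$;
\item the mixing coefficient at lag $\lceil U_k^\alpha/k\rceil$ is at most $1/k$.
\end{itemize}
By Proposition~\ref{prop:net}, we can then choose $n$ so that $\hat X^k=\hat X^{k,n}$ has a tail constant $c_k$ within $(c+2)/k$ of $c$, and
\[
\sup_{u\le U_k}u^\alpha d_u(\tilde X^k,\hat X^k)\le1/k.
\]
Together with \eqref{eq:tri} and Proposition~\ref{prop:hand}, this gives $\sup_{u\le2U_k}u^\alpha d_u(X,\hat X^k)\to0$.

Now let $v_k\ge U_k$ be arbitrary, and put $p_k=v_k^{-\alpha}$. The series $\hat X^k/v_k$ satisfy (R3) by the choice of $U_k$. They satisfy (R1) with constant $c$ and tail process $Y$, because $c_k\to c$ and $Y^k\to Y$. For (R2), use (ii) for the times up to $L_k$ and (iii) for later times. The normalized probability in (R2) is then at most
\[
c_k\,\PP\Big(\sup_{t\ge L}|Y^k_t|>1\Big)+\frac3k+\frac{(c_k+1/k)^2}{L}.
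\]
So (R2) follows from \eqref{eq:uac}.

Lemma~\ref{lem:couple}(b), applied to $X/v_k$ and $\hat X^k/v_k$, gives $v_k^\alpha d_{2v_k}(X,\hat X^k)\to0$. Since $v_k\ge U_k$ was arbitrary, $\sup_{u\ge2U_k}u^\alpha d_u(X,\hat X^k)\to0$. Hence $\Delta_\alpha(X,\hat X^k)\to0$. Each $\hat X^k$ is admissible, with one lag, one latent variable and index $\alpha$.\qed

\end{document}
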